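# Error-Compensated Pruning at Every Shape: Exact Exponents for Weights and Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the arithmetic exponent of SparseGPT-style pruning from raw calibration for every polynomial shape of the input. Let a layer have $d$ columns, $\Theta(d^\alpha)$ rows and $\Theta(d^\beta)$ calibration vectors, and put $b=\min\{\beta,1\}$. For every fixed $r$-of-$q$ rule and every admissible damping, the exponent is

$$\Psi(\alpha,\beta)=1-b+\omega(\max\{\alpha,\beta\},b,b).$$

The lower bound does not need the numerical output. Deciding whether the mask equals one fixed mask takes $\Omega(d^\Psi)$ operations deterministically and $\Omega(d^\Psi/\log d)$ with bounded-error randomization, even for bounded weights and condition number arbitrarily close to one. The same exponent governs unstructured pruning at every fixed sparsity, and GPTQ rounding. From raw calibration, a matching bound was previously known for deterministic computation of the exact weights at $\alpha=\beta=1$. Our upper bound stores errors in sample space. Our lower bound places independent matrix products in the Taylor coefficients of the selection thresholds, and recovers those coefficients from the comparisons an algorithm makes. The model is nonuniform real computation with comparisons and square roots.

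## 1 Introduction

SparseGPT [9] prunes a layer from left to right and passes each removal error on to the columns still to come. Its input has three dimensions: the width $d$, the number $m$ of rows, and the number $h$ of calibration vectors. Its output has a discrete part, the mask, and a numerical part, the surviving weights.

Li [14] proved that computing the weights has exponent $\omega$ when the three dimensions are equal. For $m=\Theta(d^\alpha)$ and $h=O(d)$, that paper gives the upper bound

$$O_\varepsilon\big(d^{\max\{\omega,\ \omega(\alpha,1,1)\}+\varepsilon}\big), \tag{1}$$

and leaves the raw rectangular problem with $\alpha<1$ open. Here $\omega(a,b,c)$ is the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix, and $\omega=\omega(1,1,1)$. Bounds on these exponents have since improved to $\omega\le 9/4$ [17] and

$$\omega(\mu,1,1)\le 1+\mu+\frac1{4\mu}\qquad(\mu\ge 1/2) \tag{2}$$

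[21, Corollary 1.2]. We use (2) only to evaluate our formulas.

A second question concerns the mask. The reductions of [14] read a matrix product from the retained weights, on instances whose mask is known beforehand. They leave open whether the mask is cheaper, and they do not apply to quantization, whose whole output is discrete. Randomization makes the question more delicate, since a claimed matrix product can be checked in quadratic time [11]. We settle both the dependence on shape and the cost of the mask.

**Notation.** A single subscript on $W,V,Q,E$ selects columns. A single subscript on $X$ selects rows. We write $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\kappa_2$ for the spectral condition number. A scalar added to a vector is added to every entry.

### 1.1 The problem and the main result

**Definition 1.1 (Structured pruning, as in [9, 14]).** Fix integers $1\le r<q$ and a damping $\lambda\ge0$. The input is $W\in\mathbb R^{m\times d}$ and $X\in\mathbb R^{d\times h}$, where $q\mid d$ and $H=XX^\top+\lambda I\succ0$. Let $U$ be the upper triangular matrix with positive diagonal and $U^\top U=H^{-1}$. Start from $V=W$ and visit the consecutive groups of $q$ columns in order.

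1. On entering a group, give each of its entries the *score* $V_{ij}^2/U_{jj}^2$. In each row set $M_{ij}=0$ at the $r$ lowest scores, breaking ties by index, and set $M_{ij}=1$ elsewhere.
2. For each column $j$ of the group in turn, put $v_j=V_j$, $Q_j=M_{:,j}\odot v_j$ and $E_j=(v_j-Q_j)/U_{jj}$. Subtract $E_jU_{jl}$ from $V_l$ for every $l>j$.

The results are the mask $M$ and the pruned matrix $Q$.

An algorithm is a computation tree, which may depend on the dimensions and use arbitrary real constants. Each node performs an arithmetic operation, takes a nonnegative square root, or tests a sign. These operations must be defined on all permitted inputs. A leaf returns a discrete label, or a list of inputs, constants and computed values. The cost is the depth. A *randomized* algorithm is a finitely supported distribution on trees that succeeds with probability at least $2/3$ on each permitted input. Its cost is the largest depth.

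**Theorem 1.2 (All shapes, weights and masks).** *Fix $1\le r<q$, $\lambda\ge0$, $\alpha,\beta\ge0$ and $0<\eta\le1/4$. Let $m=\Theta(d^\alpha)$ and $h=\Theta(d^\beta)$, with $h\ge d$ if $\lambda=0$. Put*

$$a=\max\{\alpha,\beta\},\qquad b=\min\{\beta,1\},\qquad \Psi=1-b+\omega(a,b,b).$$

*(i) The pair $(Q,M)$ can be computed deterministically in $O_\varepsilon(d^{\Psi+\varepsilon})$ operations for every $\varepsilon>0$.*

*(ii) Computing $Q$ costs $\Omega(d^\Psi)$, even with randomization. This holds on inputs satisfying*

$$\|W\|_{\max}\le4,\qquad \kappa_2(H)\le1+\eta \tag{3}$$

*for which every selection has a gap of at least $3\|H\|_2$ between removed and retained scores.*

*(iii) For each shape there is a mask $M^*$ such that deciding whether $M=M^*$, on inputs satisfying (3), costs $\Omega(d^\Psi)$ deterministically and $\Omega(d^\Psi/\log d)$ with randomization. The same bounds hold for returning any $\widetilde Q$ with $\|\widetilde Q-Q\|_{\max}\le 9/10$.*

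*Hence computing $Q$, approximating $Q$, computing $M$ and testing $M=M^*$ all have infimal exponent $\Psi$, with or without randomization.*

The condition $h\ge d$ at zero damping is forced by $H\succ0$. For $a>0$, inequality (2) gives $\Psi\le 1+a+b^2/(4a)$. The following table shows some cases.

| Rows | Samples | Result of [14], for $Q$ | Exact exponent, for $Q$ and for $M$ |
|---|---|---|---|
| $d$ | $d$ | exactly $\omega$ | $\omega\le2.25$ |
| $d^\alpha$, $\alpha<1$ | $d$ | at most $\omega$ | $\omega$ |
| $d$ | $\sqrt d$ | at most $\omega$ | $(1+\omega(2,1,1))/2\le2.0625$ |
| $1$ | $\sqrt d$ | at most $\omega$ | $(1+\omega)/2\le1.625$ |
| $1$ or $d$ | $d^2$ | not treated | $\omega(2,1,1)\le3.125$ |

In the third line, both $WX$ and $XX^\top$ can be formed in $d^{2+o(1)}$ operations, by (2). The mask can be found that quickly if and only if $\omega(2,1,1)=3$.

Theorem 6.1 extends these results to unstructured selection at every fraction, to quantization, and to masks with a supplied factor. It also covers the square direct inverse-matrix kernel with positive damping, another case left open in [14].

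### 1.2 How the two bounds arise

When $h<d$, all past errors act on future columns through one $m\times h$ matrix. The layer can therefore be processed in about $d/h$ blocks of width about $h$. This accounts for the term $1-b$.

The converse must show that these blocks cannot share work. We arrange that the corrections at certain target entries contain a direct sum of matrix products among their low-order Taylor coefficients. Telescoping sums keep the products independent, although they all pass through the same sample space.

Next we place every target infinitesimally above its selection threshold, at distances $y_1\ll\dots\ll y_N$. An algorithm that notices a change in the sign of $y_i$ must compute a quantity whose leading term involves $y_i$. A logarithmic gradient of these quantities behaves like $(1/y_1,\dots,1/y_N)$, so its level set stays infinitesimally close to the thresholds. Three Newton steps along that level set recover the Taylor coefficients.

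### 1.3 Earlier work

The closest work is [14]. We use its supplied-factor algorithm as a subroutine, and for $\beta\ge1$ our upper bound is that algorithm preceded by a Gram product. The source and target groups, the sentinels and guards, and the evaluation of a path in a truncated algebra also follow [14]. A recursive schedule for GPTQ appears in [3].

Lemma 2.1 is the known least-squares description of error compensation (see [22]), combined with the Woodbury identity. A residual in sample space drives GPFQ [16], and blocking at the rank is standard for quasiseparable matrices [18].

Bürgisser, Karpinski and Lickteig [6] proved matrix-multiplication lower bounds for computation trees in linear algebra. Chen [7] recently showed that a deterministic tree verifying an equation $z=T(x,y)$, with $T$ bilinear, costs at least a constant times the border rank of $T$. Theorem 5.3 has a similar conclusion for systems of inequalities. It allows nonpolynomial thresholds and reaches their third-order terms. It also yields randomized bounds, which fail for equations by [11]. Studying randomized trees through leading terms at infinitesimal points is due to Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [13]. Grigoriev and Karpinski [12] extended that method to computation trees, using the gradient of the product of the test polynomials. We combine these ideas with an implicit-function step to obtain a border rank bound.

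## 2 Error compensation in sample space

For a column $j$, let $P$ be the set of earlier columns and $S$ its complement. Define

$$Z_j=(W_P-Q_P)X_P,\qquad K_j=\lambda I_h+X_S^\top X_S .$$

**Lemma 2.1 (Sample-space form).** *We have $U_{SS}^\top U_{SS}=(H_{SS})^{-1}$. If $\lambda>0$ and $G$ is an interval starting at $j$, then just before column $j$ is processed,*

$$V_G=W_G+Z_jK_j^{-1}X_G^\top,\qquad U_{GG}^\top U_{GG}=\lambda^{-1}\big(I-X_GK_j^{-1}X_G^\top\big). \tag{4}$$

*This holds however the columns of $Q_P$ were chosen.*

*Proof.* Let $R=U^{-1}$, so that $H=RR^\top$. Triangularity gives $H_{SS}=R_{SS}R_{SS}^\top$ and $R_{SS}=U_{SS}^{-1}$, which is the first claim. It also gives

$$H_{PS}H_{SS}^{-1}=R_{PS}R_{SS}^{-1}=-U_{PP}^{-1}U_{PS}.$$

The update rule says that $W_P-Q_P=E_PU_{PP}$ and $V_S=W_S-E_PU_{PS}$. Therefore $V_S=W_S+(W_P-Q_P)H_{PS}H_{SS}^{-1}$. Substituting $H_{PS}=X_PX_S^\top$ and $X_S^\top H_{SS}^{-1}=K_j^{-1}X_S^\top$ proves the first formula in (4). Finally, $U_{GG}^\top U_{GG}$ is the leading block of $H_{SS}^{-1}=\lambda^{-1}(I-X_SK_j^{-1}X_S^\top)$. ∎

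In particular, $U_{jj}^2$ is a diagonal entry of the inverse of a principal submatrix of $H$. Thus

$$\lambda_{\min}(H)\le U_{jj}^{-2}\le\lambda_{\max}(H). \tag{5}$$

The next lemma lets us build every hard instance at damping one. For $\lambda>0$ put $d'=d$, $h'=h$ and $c=\lambda$. For $\lambda=0$ put $d'=q\lfloor d/(2q)\rfloor$, $h'=h-d'$ and $c=1$. In both cases $d'=\Theta(d)$ and $h'=\Theta(h)$.

**Lemma 2.2 (Changing the damping).** *An input $(W',Y)$ of shape $(m,d',h')$, with damping one and $\|Y\|_2\le\eta/9$, yields an input $(W,X)$ of shape $(m,d,h)$ and damping $\lambda$ with the following properties.*

- *$W$ is $W'$ preceded by constant columns, and $X$ is an affine function of $Y$.*
- *$\|H/c-I\|_2<\eta/8$. Hence $\kappa_2(H)\le1+\eta$ and $\|H\|_2\le33c/32$.*
- *The added groups have a fixed mask and score gaps above $15c$. On the other columns, the mask and output are those of $(W',Y)$, and the scores are multiplied by $c$.*

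*Proof.* For $\lambda>0$ take $X=\sqrt\lambda\,Y$, which only rescales $H$. For $\lambda=0$ take

$$X=\begin{pmatrix}0&\Pi\\ I_{d'}&Y\end{pmatrix},\qquad \Pi=(I_{d-d'}\ \ 0).$$

This is possible because $h'\ge d-d'$. Then $\|H-I\|_2\le\|Y\|_2+\|Y\|_2^2<\eta/8$. Fill each row of each added group with $r$ zeros and $q-r$ fours. The zeros are removed and create no error, and (5) gives the gap. The trailing block of $H$ is $I+YY^\top$, so Lemma 2.1 identifies the rest of the run with the run on $(W',Y)$. ∎

## 3 Blocked transport preserves the output

We use two results of [14].

- For fixed $\mu\ge0$, a layer of width $s$ with $\Theta(s^\mu)$ rows and a supplied factor can be processed exactly in $O_\varepsilon(s^{\omega(\mu,1,1)+\varepsilon})$ operations, plus the cost of the decisions [14, Theorem 7.1(i)]. This covers masks chosen at group entry as well as columnwise quantizers.
- Inversion and Cholesky factorization of a positive definite matrix of order $s$ cost $O_\varepsilon(s^{\omega+\varepsilon})$ [14, Appendix A].

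The function $\omega(\cdot,\cdot,\cdot)$ is symmetric, homogeneous, nondecreasing and 1-Lipschitz in each argument, and it is the same over $\mathbb R$ and $\mathbb C$ [5, 15].

**Theorem 3.1 (Blocked execution).** *Under the hypotheses of Theorem 1.2, $(Q,M)$ can be computed in $O_\varepsilon(d^{\Psi+\varepsilon})$ operations.*

*Proof.* The decisions cost $O(md)$ in total, and $\Psi\ge1+a$.

If $\beta\ge1$, form $H$, compute $U$, and run the supplied-factor algorithm. The exponents of these steps are $\omega(1,\beta,1)$, $\omega$ and $\omega(\alpha,1,1)$. Their maximum is $\omega(a,1,1)=\Psi$.

Now let $\beta<1$, so that $\lambda>0$. Cut the columns into $O(d/h)$ intervals of width $\Theta(h)$, each a union of groups. Compute $X_G^\top X_G$ for each interval $G$. Suffix sums then give $K_j$ at every left endpoint $j$. Start with $Z=0$ and treat the intervals in order:

1. Obtain $V_G$ and $U_{GG}$ from (4), using one inversion and one Cholesky factorization.
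2. Run the supplied-factor algorithm on $(V_G,U_{GG})$.
3. Add $(W_G-Q_G)X_G$ to $Z$.

By induction, $Z=Z_j$ on entry to $G$. Lemma 2.1 then shows that step 2 returns the correct mask and output on $G$.

For $\beta>0$, each interval uses a constant number of matrix operations of shape $(h,h,h)$ or $(m,h,h)$, up to constant factors. It therefore costs $O_\varepsilon(d^{\omega(a,\beta,\beta)+\varepsilon})$. Multiplying by $d^{1-\beta}$ gives the bound. For $\beta=0$, each interval costs $O(m)$ and $\Psi=1+\alpha$. ∎

## 4 Independent matrix products inside structured pruning

Throughout this section $\lambda=1$.

### 4.1 Infinitesimal inputs

Let $\xi=(A,B,C)$ be three finite lists of indeterminates. Write $(A)$ for the ideal generated by the first list, and similarly for the others. The symbol $\equiv$ denotes congruence in $\mathbb R[[\xi]]$ modulo

$$\mathfrak J=(A)^2+(B)^2+(C)^2 .$$

The *trilinear part* of a series is its part of degree one in each list. Congruent series have the same trilinear part.

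We recall the Hahn construction [1]. Given a real closed field and variables $y_1,\dots,y_N$, take all series $\sum_\nu c_\nu y^\nu$ whose support is a well-ordered subset of $\mathbb Q^N$ in the lexicographic order. They form a real closed field. The least exponent of a nonzero series $g$ is written $\nu(g)$, and the sign of $g$ is the sign of the coefficient at $\nu(g)$.

Let $\mathbb F$ be the Hahn field in the variables $\xi$ over $\mathbb R$. It contains $\mathbb R[[\xi]]$, and a power series without constant term is infinitesimal in it. Let $\mathbb K$ be the Hahn field in $y_1,\dots,y_N$ over $\mathbb F$.

For fixed dimensions, the correctness of an algorithm on the promised inputs is a first-order statement with real parameters. This includes randomized algorithms, since their support is finite. By Tarski's transfer principle [4], the algorithm is also correct on promised inputs over $\mathbb K$. The lemmas of Section 2 hold over $\mathbb K$ for the same reason.

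**Definition 4.1 (Corner).** Let $f\in\mathbb R[[\xi]]^N$, and let $L$ be an invertible lower triangular matrix over $\mathbb F$. Put $y^{(0)}=y=(y_1,\dots,y_N)^\top$, and obtain $y^{(i)}$ by negating entry $i$. A *corner over $f$* is a list of inputs

$$z^{(i)}=\big(x(\xi),\ f+Ly^{(i)}\big),\qquad 0\le i\le N,$$

where $x(\xi)$ is a vector of real affine functions of $\xi$. We call the last $N$ input coordinates $w$.

### 4.2 Forcing the mask

Each group will be a *source* or a *target*. Its first column is its *signal*. The other columns have zero calibration rows. They are *isolated*: they have $U_{jj}=1$, and they neither send nor receive corrections. Each row of a group is filled as follows, where the *guard* $\gamma$ is $0$ or $2$.

| Group | Signal | Guard | Zeros | Fours | Removed by $M^*$ |
|---|---|---|---|---|---|
| source | source weight | none | $r-1$ | $q-r$ | signal and zeros |
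| target | target weight | $\gamma$ | $r-1$ | $q-r-1$ | guard and zeros |

A *layout* specifies the order of the groups, the calibration rows of the signals, and the source weights. It must satisfy three conditions.

- **(L1)** At a source signal, $X_j$ is affine in $(A,B)$. At a target signal, $X_j$ is linear in $C$.
- **(L2)** At a source signal, $W_j$ is affine in $A$ with constant terms in $\{0,1\}$, and $W_jX_j$ vanishes at $\xi=0$.
- **(L3)** At $\xi=0$ we have $\|X\|_2\le\eta/10$.

Collect the $N$ target weights in a vector $w$, ordered by column. For a target signal $j$, define

$$Z_j^\circ=\sum_{\text{sources }l<j}W_lX_l,\qquad K_j^\circ=I+\sum_{\text{sources }l>j}X_l^\top X_l,\qquad \Delta_j=Z_j^\circ(K_j^\circ)^{-1}X_j^\top. \tag{6}$$

Stack the $\Delta_j$ into $\Delta\in\mathbb R[[\xi]]^N$.

**Lemma 4.2 (Outputs and thresholds).** *Every layout has the following properties.*

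*(a) If $\gamma=0$ and $w=2$, then $M=M^*$, all score gaps exceed $7/2$, and the target outputs are power series congruent to $2+\Delta$.*

*(b) If $\gamma=2$, there is a corner over some $f\equiv2-\Delta$ with the following behavior. At $z^{(0)}$ we have $M=M^*$, and all target outputs are infinitesimally close to $2$. At $z^{(i)}$, for $i\ge1$, target entry $i$ is removed.*

*Proof.* First run the updates with the mask forced to be $M^*$. Retained entries have zero error, and the guards are isolated. So the corrections $v_j-W_j$ do not depend on $w$ or $\gamma$, and we may compute them at $w=2$. They lie in $\mathbb R[[\xi]]$. So do the entries of $U$, because $H$ is positive definite at $\xi=0$.

By (4), $v_j-W_j=Z_jK_j^{-1}X_j^\top$. A source contributes $W_lX_l$ to $Z_j$, and a target contributes a matrix with entries in $(C)$. By (L2), every correction is infinitesimal. If $j$ is a target, then $X_j$, $Z_j-Z_j^\circ$ and $K_j-K_j^\circ$ all have entries in $(C)$. Hence

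$$v_j-W_j\equiv\Delta_j,\qquad U_{jj}=(1-X_jK_j^{-1}X_j^\top)^{1/2}\equiv1. \tag{7}$$

We now compare the forced run with the actual run, by induction over the groups. The signal comes first in its group, so it is scored at the value $v_j$. By (L3) and (5), a source signal has score below $2$, while each four has score $16$. Thus a source group selects $M^*$. A target signal has score infinitesimally close to $4$. If $\gamma=0$, the target group removes its $r$ zero entries. This proves (a).

If $\gamma=2$, the guard has score exactly $4$. In each row, the group removes its zeros and whichever of the guard and the signal has the lower score. Let $f$ be the stack of the vectors $2U_{jj}-(v_j-W_j)$, and take $L=I$. By (7), $f\equiv2-\Delta$. At $z^{(0)}$, every target signal exceeds $2U_{jj}$, so the induction gives $M=M^*$. At $z^{(i)}$, the induction reaches the group of entry $i$. That entry has value $2U_{jj}-y_i$ and is removed. ∎

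### 4.3 Two layouts

Write $\langle n_1,n_2,n_3\rangle$ for the matrix multiplication tensor. Write $\mathcal T^{\oplus k}$ for the direct sum of $k$ copies of a tensor $\mathcal T$.

**Proposition 4.3 (A direct sum in the corrections).** *For all large $d$, there are a layout and a vector $u$ of real affine functions of $\xi$ such that the trilinear part of $u\cdot\Delta$ is $\langle n,n,\ell\rangle^{\oplus k}$, up to a permutation of the three lists. The dimensions satisfy*

$$n=\Theta(d^b),\qquad \ell=\Theta(d^a),\qquad k=\Theta(d^{1-b}).$$

*Proof.* Put

$$n=\max\Big\{1,\Big\lfloor\frac{\min\{d,h\}}{3q}\Big\rfloor\Big\},\quad k=\Big\lfloor\frac d{3qn}\Big\rfloor,\quad \delta=\frac\eta{10\sqrt k},\quad \rho_t=1+(k-t)\delta^2 .$$

Both layouts consist of stages $t=1,\dots,k$, each with at most $3n$ groups. Any groups left over are sources with zero signal weight and zero calibration.

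*Case $\alpha\ge\beta$.* Take $\ell=m$. The indeterminates form $m\times n$ matrices $A_t,B_t$ and $n\times n$ matrices $C_t$. Set $A_0=0$. Stage $t$ has two parts, in this order.

- There are $n$ sources, with weights $A_t-A_{t-1}$ and calibration rows $(\delta I_n\ \ 0)$.
- There are $n$ targets, with calibration rows $(C_t^\top\ \ 0)$.

At a target of stage $t$, the first sum in (6) telescopes to $Z_j^\circ=(\delta A_t\ \ 0)$. Also $K_j^\circ=\operatorname{diag}(\rho_tI_n,I)$. The part of $\Delta$ belonging to this stage is therefore $(\delta/\rho_t)A_tC_t$. Let the corresponding part of $u$ be $(\rho_t/\delta)B_t$. Then

$$u\cdot\Delta=\sum_t\operatorname{tr}(B_t^\top A_tC_t).$$

*Case $\alpha<\beta$.* Now $h\to\infty$, and we take $\ell=h-n=\Theta(h)$. The indeterminates form $n\times n$ matrices $A_t$ and $n\times\ell$ matrices $B_t,C_t$. Set $B_{k+1}=0$. List the rows of $A_1,\dots,A_k$ as $p_1,\dots,p_{kn}$, with $p_0=0$. List the rows of $C_1,\dots,C_k$ as $c_1,\dots,c_{kn}$. All rows of the layer receive the same source weights. Stage $t$ again has two parts.

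- For each $e=(t-1)n+1,\dots,tn$ there is a source of weight $1$ with calibration row $(p_e-p_{e-1}\ \ 0)$, followed by a target with calibration row $(0\ \ c_e)$.
- After these pairs come $n$ sources of weight $0$, with calibration rows $(\delta I_n\ \ B_t-B_{t+1})$.

Consider target $e$, in stage $t$. Telescoping over the earlier sources gives $Z_j^\circ=(p_e\ \ 0)$ in each row. The later sources of weight $1$ contribute to $K_j^\circ$ only terms in $(A)^2$. Telescoping over the later sources of weight $0$ gives

$$K_j^\circ\equiv\begin{pmatrix}\rho_{t-1}I_n&\delta B_t\\ \delta B_t^\top&I_\ell\end{pmatrix}.$$

The upper right block of the inverse is congruent to $-(\delta/\rho_{t-1})B_t$. So every entry of $\Delta_j$ is congruent to $-(\delta/\rho_{t-1})\,p_eB_tc_e^\top$. Let $u$ equal $-\rho_{t-1}/\delta$ at the stage-$t$ targets in the first row of the layer, and let it vanish in the other rows. Then

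$$u\cdot\Delta\equiv\sum_t\operatorname{tr}(A_tB_tC_t^\top).$$

Conditions (L1) and (L2) hold in both cases by construction. At $\xi=0$ we have $X^\top X=\operatorname{diag}(k\delta^2I_n,0)$, which gives (L3). ∎

## 5 Comparisons, randomness, and the exponent

The *border rank* $\underline R(\mathcal T)$ is the least $R$ such that $\mathcal T$ lies in the Zariski closure of the complex tensors of rank at most $R$. In Sections 5.1 and 5.2, fix $f\in\mathbb R[[\xi]]^N$ and a real affine vector $u(\xi)$. Let $\mathcal T$ be the trilinear part of $u\cdot f$.

### 5.1 Truncated evaluation

Let $\mathcal O\subset\mathbb K$ be the ring of series whose $y$-exponents are all lexicographically nonnegative. Let $\mathfrak m$ be its ideal of series whose exponents are all positive. Then $\mathcal O/\mathfrak m=\mathbb F$, and $y_i/y_j\in\mathfrak m$ for $i<j$.

The derivations $\partial_l=\partial/\partial\xi_l$ and $\theta_i=y_i\,\partial/\partial y_i$ act term by term on $\mathbb K$ and commute. They preserve $\mathcal O$ and $\mathfrak m$, and $\theta_i\mathcal O\subseteq\mathfrak m$. A nonzero series has the form $g=cy^{\nu(g)}(1+\zeta)$ with $c\in\mathbb F$ and $\zeta\in\mathfrak m$. Consequently

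$$\theta_ig/g\in\nu_i(g)+\mathfrak m,\qquad (\partial^\mu\theta^\kappa g)/g\in\mathcal O \tag{8}$$

for all multi-indices $\mu,\kappa$.

Take a fresh copy $\xi'=(A',B',C')$ of the indeterminates, with the corresponding ideal $\mathfrak J'$. Put $\mathbb A=\mathbb K[\xi']/\mathfrak J'$. Its ideal $\mathfrak n=(\xi')$ satisfies $\mathfrak n^4=0$. We store an element of $\mathbb A$ as its eight multihomogeneous components, which are polynomials in $\xi'$. We count only multiplications of such polynomials, so $\mathbb K$-linear combinations are free. A product in $\mathbb A$ then costs $O(1)$.

Call a straight-line program with real constants *regular* at an input $z$ over $\mathbb K$ if its divisors are nonzero and its radicands are positive there. Such a program can be evaluated at any input over $\mathbb A$ congruent to $z$ modulo $\mathfrak n$. Inverses and square roots are given by their cubic Taylor polynomials, so each step costs $O(1)$ multiplications. The path of a tree at $z$ becomes regular once each square root of zero is replaced by the constant $0$.

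For a vector $\psi$ with $N$ entries in $\mathfrak n$, define

$$\tau_\psi(g)=\sum_{\mu,\kappa}\frac{\xi'^\mu\,\psi^\kappa}{\mu!\,\kappa!}\ \partial^\mu\theta^\kappa g .$$

The sum is finite. By the Leibniz rule, $\tau_\psi:\mathbb K\to\mathbb A$ is a homomorphism of $\mathbb R$-algebras, and $\tau_\psi(g)-g\in\mathfrak n$. Inverses and nonzero square roots lift uniquely from $\mathbb K$ to $\mathbb A$. So every program $\Gamma$ that is regular at $z$ satisfies

$$\Gamma(\tau_\psi z)=\tau_\psi(\Gamma(z)). \tag{9}$$

For $g\in\mathbb R[[\xi]]$, the value $\tau_\psi(g)$ is the expansion $g(\xi+\xi')$, whatever $\psi$ is.

**Lemma 5.1 (From evaluation to border rank).** *Suppose that $R$ multiplications compute an element of $\mathbb A$ whose trilinear coefficients lie in $\mathcal O$ and agree modulo $\mathfrak m$ with those of $(u\cdot f)(\xi+\xi')$. Then $\underline R(\mathcal T)\le6R$.*

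*Proof.* The trilinear component is a form $\mathcal T'$ over $\mathbb K$ computed with $R$ multiplications. By the Baur–Strassen theorem [2], its partial derivatives in $C'$ need at most $3R$ multiplications. The rank of a bilinear map over an infinite field is at most twice its multiplicative complexity [20]. So $\mathcal T'$ has rank at most $6R$ over $\mathbb K$.

The equations for border rank at most $6R$ form the kernel of a substitution defined over $\mathbb Q$, namely substitution of a generic sum of $6R$ rank-one tensors. They are therefore generated by rational polynomials, and these vanish at $\mathcal T'$. Reducing modulo $\mathfrak m$ shows that they vanish at the tensor of mixed derivatives $\partial_A\partial_B\partial_C(u\cdot f)$. That tensor has entries in $\mathbb R[[\xi]]$. Setting $\xi=0$ shows that they vanish at $\mathcal T$. ∎

We also need a form of Hensel's lemma.

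**Lemma 5.2 (Three Newton steps).** *Let $\mathcal R$ be $\mathcal O$ or $\mathbb K$, and work in $\mathcal R[\xi']/\mathfrak J'$ with its ideal $\mathfrak n=(\xi')$. Let $F$ be a list of $N$ polynomials in $N$ unknowns over this ring. Suppose that $F(0)$ has entries in $\mathfrak n$, and that the Jacobian at $0$ is congruent modulo $\mathfrak n$ to some $\Lambda\in GL_N(\mathcal R)$. Then $F$ has exactly one zero with entries in $\mathfrak n$. It is reached from $0$ by three iterations of $\sigma\mapsto\sigma-\Lambda^{-1}F(\sigma)$.*

*Proof.* The iteration preserves vectors with entries in $\mathfrak n$. It sends two such vectors that agree modulo $\mathfrak n^e$ to vectors that agree modulo $\mathfrak n^{e+1}$. Since $\mathfrak n^4=0$, the third iterate is a fixed point, and there is no other. ∎

### 5.2 Recovering a tensor from decisions

A tree *separates* two inputs if it sends them to different leaves.

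**Theorem 5.3 (Extraction).** *In each of the following situations, $\underline R(\mathcal T)=O(T)$ with an absolute constant.*

*(a) A tree of depth $T$ has the entries of $f$ among its outputs, on an input $x(\xi)$ that is real affine in $\xi$.*

*(b) A corner over $f$ and a collection of trees of total depth $T$ are given. For every $i\ge1$, some tree in the collection separates $z^{(0)}$ from $z^{(i)}$.*

*Proof of (a).* Evaluate the path at $x(\xi+\xi')$. By (9), this gives $f(\xi+\xi')$ with $O(T)$ multiplications. In the sum $\sum_iu_if_i$, an output that is an input or a constant contributes a term of degree at most two, which we omit. Group the remaining terms by the node that computes $f_i$. Their sum needs at most $T$ further products in $\mathbb A$. Apply Lemma 5.1.

*Proof of (b).* Join the paths of all the trees at $z^{(0)}$ into one regular program. Let $g_1,\dots,g_s$, with $s\le T$, be the nonzero values on these paths that are tested or used as radicands. Below, $w=f+Ly$.

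*Step 1: for each $i$, some $\nu_i(g_e)$ is nonzero.* Suppose that this fails for $i$. Let $\mathbb K_i$ be the subfield of series in which all exponents of $y_i$ are integers. It has an automorphism $\iota$ sending $y_i$ to $-y_i$, and $\iota(z^{(0)})=z^{(i)}$.

We show by induction along each path that every value $g$ computed at $z^{(0)}$ lies in $\mathbb K_i$, and that the run at $z^{(i)}$ reaches the same node and computes $\iota(g)$.

- Arithmetic steps preserve this property.
- A tested value is zero or has $\nu_i=0$. In the second case $\iota$ fixes its leading term. Either way the test has the same outcome.
- A zero radicand stays zero. A nonzero radicand is $g=cy^\nu(1+\zeta)$ with $\nu_i=0$. The binomial series shows that $\sqrt g=\sqrt c\,y^{\nu/2}(1+\zeta)^{1/2}$ lies in $\mathbb K_i$. The element $\iota(\sqrt g)$ is positive and has square $\iota(g)$.

Thus no tree separates $z^{(0)}$ from $z^{(i)}$, which contradicts the hypothesis.

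We may therefore choose reals $t_1,\dots,t_s$ such that $\chi_i=\sum_et_e\nu_i(g_e)$ is nonzero for every $i$.

*Step 2: a logarithmic gradient.* Let $J=L^{-1}$, which is lower triangular, and define

$$D_i=\sum_{j\ge i}J_{ji}\,y_j^{-1}\theta_j .$$

This derivation vanishes on $\mathbb F$. It sends $w_i$ to $1$ and every other $w_l$ to $0$. By the chain rule, applying $D_i$ to a value of a regular program gives the partial derivative of that value with respect to the input $w_i$. Put

$$G_i=\sum_e t_e\,\frac{D_ig_e}{g_e}.$$

Reverse-mode differentiation [2], started with the weights $t_e/g_e$, computes all the $G_i$ together. It gives a program $\Gamma$ of length $O(T)$, with real constants and regular at $z^{(0)}$, such that $\Gamma(z^{(0)})=G$.

By (8), and because $y_i/y_j\in\mathfrak m$ for $j>i$,

$$y_iG_i\in J_{ii}\chi_i+\mathfrak m .$$

So the leading monomial of $G_i$ is $y_i^{-1}$. In particular $G_i\ne0$. Every $w_i$ is therefore an operand on some path, and $N\le2T$. A second use of (8) gives

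$$\big(\theta_jG_i/G_i\big)_{i,j}=-I\pmod{\mathfrak m}. \tag{10}$$

*Step 3: computing the level set of $\Gamma$.* Consider the equation

$$\Gamma\big(x(\xi+\xi'),\ w+\sigma\big)=G \tag{11}$$

for a vector $\sigma$ with entries in $\mathfrak n$. The left side is a polynomial in $\sigma$, and it equals $G$ modulo $\mathfrak n$. Its Jacobian modulo $\mathfrak n$ is

$$\Lambda=(D_lG_i)_{i,l}=(\theta_jG_i)_{i,j}\,\operatorname{diag}(y)^{-1}J .$$

This matrix is invertible by (10). By Lemma 5.2 over $\mathbb K$, equation (11) has a unique solution $\sigma$, found with three evaluations of $\Gamma$. Multiplication by $\Lambda^{-1}$ is $\mathbb K$-linear and hence free. So $\sigma$ costs $O(T)$ multiplications.

*Step 4: the level set follows $f$.* Consider the equations

$$\tau_\psi(G_i)/G_i=1\qquad(1\le i\le N)$$

in the unknown $\psi$. By (8), their coefficients lie in $\mathcal O[\xi']/\mathfrak J'$. They hold modulo $\mathfrak n$ at $\psi=0$. By (10), their Jacobian modulo $\mathfrak n$ is invertible over $\mathcal O$. Lemma 5.2 over $\mathcal O$ provides a solution $\psi$ with coefficients in $\mathcal O$.

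By (9), the vector $\tau_\psi(w)-w$ solves (11). Uniqueness now gives

$$w+\sigma=\tau_\psi(w)=f(\xi+\xi')+\tau_\psi(Ly).$$

The entries of $Ly$ lie in $\mathfrak m$, the derivations preserve $\mathfrak m$, and $\psi$ has coefficients in $\mathcal O$. Hence all coefficients of $\tau_\psi(Ly)$ lie in $\mathfrak m$.

It follows that $u(\xi+\xi')\cdot(w+\sigma)$ satisfies the hypothesis of Lemma 5.1. It costs $O(T+N)=O(T)$ multiplications. ∎

### 5.3 Completing the exponent comparison

Let $\widetilde R(\mathcal T)=\lim_j R(\mathcal T^{\otimes j})^{1/j}$ be the asymptotic rank over $\mathbb C$. We use two standard facts [5, 15]:

$$\widetilde R(\mathcal T)\le\underline R(\mathcal T),\qquad \widetilde R(\langle n_1,n_2,n_3\rangle)=d^{\,\omega(\log_dn_1,\ \log_dn_2,\ \log_dn_3)} .$$

The next lemma is the equal-summand case of Schönhage's asymptotic sum inequality [19]. We recall its proof because we need it for rectangular tensors.

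**Lemma 5.4.** *Every nonzero tensor $\mathcal S$ satisfies $k\widetilde R(\mathcal S)\le\underline R(\mathcal S^{\oplus k})$.*

*Proof.* Put $e=\lceil R(\mathcal S^{\oplus k})/k\rceil$. Then $(\mathcal S^{\otimes(j+1)})^{\oplus k}$ is a restriction of $e$ copies of $(\mathcal S^{\otimes j})^{\oplus k}$. By induction, the latter has rank at most $ke^j$. Since $R(\mathcal S^{\oplus k})\ge k$, we get $\widetilde R(\mathcal S)\le e\le2R(\mathcal S^{\oplus k})/k$. Apply this inequality to $\mathcal S^{\otimes j}$ and $k^j$, take $j$th roots, and let $j\to\infty$. The result is $k\widetilde R(\mathcal S)\le\widetilde R(\mathcal S^{\oplus k})\le\underline R(\mathcal S^{\oplus k})$. ∎

For the dimensions in Proposition 4.3, the Lipschitz property of $\omega(\cdot,\cdot,\cdot)$ gives

$$\underline R\big(\langle n,n,\ell\rangle^{\oplus k}\big)=\Omega\big(d^{1-b}\,d^{\omega(a,b,b)}\big)=\Omega(d^\Psi). \tag{12}$$

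*Proof of Theorem 1.2.* Part (i) is Theorem 3.1.

For the lower bounds, take the layout of Proposition 4.3 at shape $(m,d',h')$. By (L3), Lemma 2.2 converts its inputs to the required shape and damping. Extend $M^*$ by the fixed mask of the added groups. The conversion preserves affine dependence on $\xi$, and it sends corners to corners. All the resulting inputs satisfy (3). If $f\equiv2\pm\Delta$, the trilinear part of $u\cdot f$ is, up to sign, the tensor in (12).

For (ii), use the input of Lemma 4.2(a). Its gaps exceed $7c/2$, which is more than $3\|H\|_2$. By transfer, some tree in the support of the algorithm is correct on this input. Theorem 5.3(a) and (12) show that its depth is $\Omega(d^\Psi)$.

For (iii), use the corner of Lemma 4.2(b). A tree that decides $M=M^*$ correctly at $z^{(0)}$ and $z^{(i)}$ separates them. Theorem 5.3(b) and (12) give the deterministic bound.

A tree drawn from a randomized algorithm is correct at both inputs with probability at least $1/3$. Draw $\lceil3\ln(2N)\rceil$ trees independently. By a union bound, with probability at least $1/2$, every $i$ is separated by one of them. Since $N\le md$, an algorithm of cost $T$ yields such a collection with total depth $O(T\log d)$. This gives the randomized bound.

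Finally, suppose that a tree of depth $T$ returns $\widetilde Q$. Extend each leaf by comparing each of its at most $T$ computed values with $1$. The new depth is $O(T)$. If the tree is correct at $z^{(0)}$ and $z^{(i)}$, its output for target entry $i$ exceeds $1.05$ at the first input and is at most $0.9$ at the second. Suppose that both inputs reach the same original leaf. The inputs differ infinitesimally, so this output is neither an input entry nor a constant. It is a computed value, and the added comparison separates the two inputs. The preceding two paragraphs now apply to the extended trees. ∎

## 6 Other selectors, quantization, and kernels

A *block rule* has a fixed group width $q\ge1$ and a fixed fraction $p\in(0,1)$. It removes the $s$ lowest of the $mq$ scores in each group, where $s=pmq+O(1)$ and $1\le s<mq$. Its *inclusive* version removes every score that is at most the $s$th lowest. The case $q=1$ is per-column selection. The inclusive version with $s=\lfloor pmq\rfloor+1$ is the predicate of the SparseGPT reference implementation, which [14] analyzes at $p=1/2$.

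*GPTQ* [10] uses no mask. It obtains $Q_j$ by rounding $v_j$ entrywise to a grid, which we take to be fixed and finite with at least two points. Ties are rounded down. The *direct inverse kernel* of [8] replaces $U$ by the upper triangle of $H^{-1}$.

**Theorem 6.1 (Variants).**

*(a) Theorem 1.2 holds for every block rule and for its inclusive version.*

*(b) For the shapes and dampings of Theorem 1.2, GPTQ has exponent $\Psi$. Deciding whether its output equals one fixed matrix costs $\Omega(d^\Psi)$ deterministically and $\Omega(d^\Psi/\log d)$ with randomization.*

*(c) If $U$ is supplied in place of $X$, testing the $r$-of-$q$ mask has exponent $\omega(\alpha,1,1)$, with or without randomization.*

*(d) Let $\alpha=\beta=1$ and $\lambda>0$. Under the direct inverse kernel, for $r$-of-$q$ rules and block rules, computing $Q$ and testing the mask both have exponent $\omega$, with or without randomization.*

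*Proof.* The proof of Theorem 3.1 uses the rule only through the cost of its decisions, which here is $O(md\log(2m))$. This gives the upper bounds in (a) and (b). The upper bound in (c) is the supplied-factor algorithm. In (d), invert $H$ and pass the upper triangle to that algorithm. For the lower bounds we replace Lemma 4.2, after which Section 5.3 applies as before.

*(a)* Put $m'=\min\{m,s,mq-s\}=\Theta(m)$. Place the signal weights of an $m'$-row layout in the first $m'$ rows. Fill the other $mq-m'$ entries of each group as follows.

| Group | Guards | Zeros | Fours |
|---|---|---|---|
| source | $0$ | $s-m'$ | $mq-s$ |
| target | $1$ | $s-1$ | $mq-s-m'$ |

The mask $M^*$ removes the source weights, the zeros and the guards. This is exactly $s$ entries in each group.

If $q\ge2$, put the guard in an isolated column. The last $m-m'$ rows then propagate no errors. The proof of Lemma 4.2 applies, with every target in a group compared against the same guard.

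If $q=1$, put every guard in the last row, which is available because $m'<m$. In the forced run, this row of $Z_j$ has entries in $(C)$, by induction on $j$. Indeed, a removed zero contributes nothing, a guard contributes $\gamma X_l$, and a retained entry contributes this row of $-Z_lK_l^{-1}X_l^\top X_l$. So the corrected guard is a power series congruent to $\gamma$, independent of $w$. It shares its column with the targets. Use it in place of $2U_{jj}$ in the definition of $f$.

No tie crosses a cut in the groups that the argument examines, so the inclusive version makes the same selections there. In Lemma 2.2, fill each added group with $s$ zeros and $mq-s$ fours.

*(b)* An increasing affine change of both the weights and the grid commutes with the procedure. It sends corners to corners and only rescales the tensor. So we may assume that $0$ and $4$ are adjacent grid points.

Use a layout with $r=1$, $q=2$ and $\gamma=0$, adding one isolated zero column if the width is odd. Force the output $Q^*$ that is $0$ at sources, $4$ at targets, and equal to $W$ on isolated columns. By (4), a target signal has value

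$$v_j=W_j+\Big(Z_j^\circ+\sum_{\text{targets }l<j}(W_l-4)X_l\Big)K_j^{-1}X_j^\top .$$

The stacked target values are therefore $Jw+\Delta'$. Here $J$ is unit lower triangular over $\mathbb R[[\xi]]$, $J\equiv I$ and $\Delta'\equiv\Delta$. Take

$$L=J^{-1},\qquad f=J^{-1}(2-\Delta')\equiv2-\Delta .$$

At $z^{(i)}$, the forced target values are $2+y^{(i)}$. The source values are infinitesimally close to $0$ or $1$, so they round to $0$. Induction over the columns shows that $Q=Q^*$ at $z^{(0)}$, and that target entry $i$ rounds to $0$ at $z^{(i)}$. The columns added by Lemma 2.2 lie on the grid and create no error.

*(c)* Take $n=\lfloor d/(2q)\rfloor$ source groups, whose signal weights form an $m\times n$ matrix $A$, followed by $n$ target groups with $\gamma=2$. A leftover group is a source of weight zero. Let $U$ be the identity plus an $n\times n$ matrix $C$ in the block from source signals to target signals. The target values are $w-AC$, so Lemma 4.2(b) holds with $f=2+AC$. With $u=B$, the tensor is $\langle m,n,n\rangle$. Its border rank is $\Omega(d^{\omega(\alpha,1,1)})$.

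*(d)* Rescaling $H$ changes neither $M$ nor $Q$, so assume $\lambda=1$. Use the first layout of Proposition 4.3 with a single stage and $n=\Theta(d)$. On the source and target signals of this stage,

$$H\equiv\begin{pmatrix}(1+\delta^2)I&\delta C\\ \delta C^\top&I\end{pmatrix},\qquad H^{-1}\equiv\frac1{1+\delta^2}\begin{pmatrix}I&-\delta C\\ -\delta C^\top&(1+\delta^2)I\end{pmatrix}.$$

In the forced run, the source errors are congruent to $(1+\delta^2)A$. The target corrections are therefore congruent to $\delta AC=\Delta$, and the target diagonals are congruent to $1$. This is (7). All corrections are again infinitesimal and independent of $w$, so the rest of the proof of Lemma 4.2 applies. For block rules, use the filling from (a). When $q=1$, the guards interact only through off-diagonal entries of the target block. These are congruent to zero, so the corrected guards are again congruent to $\gamma$. ∎

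## 7 The role of near ties

Parts (ii) and (iii) of Theorem 1.2 locate the same cost in two places. When the scores are well separated, the retained weights carry the tensor. When the scores nearly tie, the mask carries it. Neither case needs poor conditioning.

Our proof of (iii) depends on those near ties. It gives no lower bound for masks, or for constant-error outputs, under a promised constant score gap. Determining the cost of that promise problem remains open.

The lower bounds are algebraic. They pass through border rank and do not provide an explicit encoder and decoder, as the square reductions of [14] do. They concern unit-cost real operations without floor or bit extraction, and they make no claim about bit complexity. We have treated the direct inverse kernel only in square dimensions, and we have not treated procedures that choose the column order adaptively.
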